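# Star Partitions and the Limits of Coordinate Optimality Reformulation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the Coordinate Optimality Reformulation (CORe) of Xu, Fattahi, Gómez and Küçükyavuz for strictly convex quadratic programs with indicators. For every sparsity graph $G$ on $n$ vertices, we determine its worst-case branch-and-bound complexity on nondegenerate data, up to a polynomial. Let $s(G)$ be the largest product of the part sizes in a partition of $G$ into stars. Variable branching uses $O(n\,s(G)^4)$ nodes on every nondegenerate instance. Conversely, on an open set of well-conditioned instances, $s(G)$ nodes are necessary under arbitrary convex branching and arbitrary cuts that retain the coordinate-wise minima. With an optimal perspective reformulation at every node, $s(G)^{1/3}$ nodes remain necessary. Consequently, a hereditary graph class has polynomial worst-case trees on nondegenerate data exactly when its matching number is bounded. Without nondegeneracy, even a star can require an exponential tree. Finally, we construct instances of treewidth at most three on which CORe has exactly one feasible point, yet every tree that branches on its binary variables, by arbitrary disjunctions, is exponential.

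**Mathematics Subject Classification:** 90C11, 90C20, 90C57

## 1 Introduction

We study the quadratic program with indicators

$$
\mathrm{OPT}=\min_{x\in\mathbb R^n,\ z\in\{0,1\}^n}\ f(x,z):=\tfrac12x^\top Qx+c^\top x+\lambda^\top z
\quad\text{s.t.}\quad x_i(1-z_i)=0,\ \ i\in[n],
\tag{1}
$$

where $Q\succ0$ and $\lambda>0$ throughout. Its *sparsity graph* joins $i\ne j$ when $Q_{ij}\neq0$.

Xu, Fattahi, Gómez and Küçükyavuz [1] add linear constraints to (1) which express that no change of a single coordinate improves the objective. The resulting formulation, CORe, performs very well in their experiments. They give polynomial bounds on its branch-and-bound trees for stars and for unbalanced bipartite structures. They also show that on a path it can have $\Omega(1.3247^n)$ feasible points.

These results raise three questions. To which other graphs do the polynomial bounds extend? Can better branching, further optimality conditions, or perspective strengthening enlarge that family? Is the tree small whenever CORe leaves few feasible points?

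Our answers use the following parameter. A *star partition* of a graph $G$ is a partition of its vertices in which each part has a *center* adjacent to all other vertices of that part, its *leaves*. Singletons are allowed, and the stars need not be induced. Define

$$
s(G):=\max\Big\{\prod_{S\in\mathcal S}|S| \;:\; \mathcal S\text{ is a star partition of }G\Big\}.
$$

We write $\nu(G)$ for the matching number of $G$.

### 1.1 Contributions

Our hard instances have $c$ equal or close to $-\mathbf 1$. The lower bounds hold for all big-$M$ constants $M_i\ge2$, and such constants are valid for these instances.

- **Polynomially matching bounds for every graph.** On nondegenerate data, variable branching uses at most $1+4n\min\{s(G)^4,\,82^{\nu(G)}s(G)\}$ nodes (Theorem 1). Some nondegenerate instances with sparsity graph $G$ require $s(G)$ nodes, even with arbitrary convex branching and all cuts that retain the coordinate-wise minima (Theorem 2).

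- **Limits of strengthening.** On the same instances, an optimal perspective reformulation at every node still leaves $s(G)^{1/3}$ nodes. If branching and cuts involve only the binary variables, this remains true when stationarity is also used to linearize the objective.

- **A dichotomy.** On nondegenerate data, a hereditary graph class has polynomial worst-case trees if its matching number is bounded, and exponential ones otherwise (Corollary 1). For paths and grids, we obtain $3^{\lfloor n/2\rfloor}$ nodes. Nondegeneracy cannot be dropped, even for stars (Proposition 1).

- **One feasible point does not suffice.** On some instances of treewidth at most three, the optimum is the only feasible point of CORe. Nevertheless, $2^{\Omega(n)}$ nodes are needed under arbitrary disjunctions on the binary variables, with both strengthenings above (Theorem 3).

### 1.2 Related Work

**Optimality-based formulations.** The closest work is [1]. For least trimmed squares, Meng, Gómez and Mazumder [2] combine threshold constraints with a perspective formulation. Both papers bound the tree by counting the regions of a hyperplane arrangement in fixed dimension. We use their argument, but bound the number of regions in terms of an arbitrary graph. The path example in [1] counts feasible points and does not account for pruning by bound. Our lower bounds do.

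**Coordinate-wise minima.** These optimality conditions were studied for sparse optimization in [3, 4]. Extremal counts in related Boolean settings appear in [5, 6].

**Lower bounds for branch-and-bound.** The method of finding many points that cannot share a leaf is established [7, 8], and is related to the hiding sets of [9]. Dey and Shah [10] apply it to tied optimal solutions of a lot-sizing problem. Pairs of optima need not expose a gap in the optimal perspective relaxation, so we use triples. Section 4 also uses an integrality obstruction in the spirit of Jeroslow [11].

**Graph-theoretic tools.** The exchange argument in Lemma 2 resembles the optimality condition for semi-matchings [12]. The weights in Lemma 3 are inspired by price arguments for Nash social welfare [13]. We also use, and reprove for stars, the known fact that a positive semidefinite matrix whose graph is a tree has nullity at most one; see [14].

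**Structure-exploiting methods.** Problem (1) is polynomially solvable on trees [15], and decision diagrams give exact convexifications for several structured classes [16]. Our bounds concern the search trees of Section 2. They do not apply to dynamic programming, to decomposition into components, or to convexifications of several objective coordinates at once.

### 1.3 Outline

Section 2 defines the model. Section 3 proves the bounds for a prescribed sparsity graph. Section 4 gives the instance with one feasible point, and Section 5 concludes.

## 2 The Branch-and-Bound Model

### 2.1 The CORe Formulation

Let

$$
g_i(x):=c_i+\sum_{j\ne i}Q_{ij}x_j,\qquad r(x):=Qx+c,\qquad \tau_i:=\sqrt{2\lambda_iQ_{ii}}.
$$

At a *coordinate-wise minimum*, each coordinate is in one of two states:

- *inactive*, with $z_i=x_i=0$ and $|g_i|\le\tau_i$;
- *active*, with $z_i=1$, $x_i=-g_i/Q_{ii}$ and $|g_i|\ge\tau_i$.

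Every optimal solution of (1) is a coordinate-wise minimum [1, Proposition 1].

CORe encodes these alternatives with *regime variables* $z^+,z^-$. After the disaggregated copies of $g_i$ are eliminated, the constraints of [1, formulation (11)] read, for $i\in[n]$,

$$
\begin{gathered}
x_i=x_i^++x_i^-,\qquad z_i=z_i^++z_i^-,\qquad |r_i(x)|\le\tau_i(1-z_i),\\
\tfrac{\tau_i}{Q_{ii}}z_i^+\le -x_i^+\le M_iz_i^+,\qquad
\tfrac{\tau_i}{Q_{ii}}z_i^-\le x_i^-\le M_iz_i^-.
\end{gathered}
\tag{2}
$$

Let $P$ be the set of $(x,z^+,z^-)$ with $z^\pm\in[0,1]^n$ that satisfy (2) for some $x^\pm$. A *CORe point* is a point of $P$ with binary regime variables. These are the coordinate-wise minima with $|x_i|\le M_i$ for all $i$.

All points used in our lower bounds have $z^+=0$, and we denote them by $(x,z)$. For such points, (2) becomes

$$
\tfrac{\tau_i}{Q_{ii}}z_i\le x_i\le M_iz_i,\qquad |r_i(x)|\le\tau_i(1-z_i).
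\tag{3}
$$

We call a solution of (3) *strict* if the first two inequalities are strict whenever $z_i>0$, and the last is strict whenever $z_i<1$. A convex combination of strict points is strict.

### 2.2 Bounding Functions

Besides $f$, we allow two other functions to supply node bounds.

**Optimal perspective reformulation.** Let $U=\{i:z_i>0\}$. A diagonal matrix $D\succeq0$ is *admissible for $z$* if it vanishes outside $U$ and $(Q-D)_{UU}\succeq0$. Set

$$
f_D(x,z):=f(x,z)+\frac12\sum_{i\in U}D_{ii}x_i^2\Big(\frac1{z_i}-1\Big),
\qquad
\pi(x,z):=\max_{D\text{ admissible}}f_D(x,z).
$$

The functions $f_D$ are perspective reformulations [17], and optimizing $D$ is studied in [18, 19]. We have $\pi\ge f$. Moreover, $\pi$ dominates any such reformulation recomputed at a node after the coordinates fixed to zero have been deleted.

For fixed $z$, the set of admissible matrices is locally bounded and has a closed graph as a function of $Q$. Hence $\pi$ is upper semicontinuous in $(Q,c,\lambda,x)$.

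**Linearization.** CORe points satisfy $x^\top r(x)=0$. At these points $f$ therefore agrees with

$$
\ell(x,z):=\tfrac12c^\top x+\lambda^\top z .
$$

The analogous identity is standard in KKT-based formulations of nonconvex quadratic programs [20].

**Lemma 1 (Averaging).** *Let $(\bar x,\bar z)=\sum_tp_t(x^t,z^t)$ be a convex combination, with positive weights, of feasible points of (1). If $D$ is admissible for $\bar z$, then*

$$
f_D(\bar x,\bar z)\le\sum_tp_tf(x^t,z^t)-\frac12\sum_{t<t'}p_tp_{t'}\,(x^t-x^{t'})^\top(Q-D)(x^t-x^{t'}),
$$

*and every term of the last sum is nonnegative.*

*Proof.* Write

$$
f_D=\tfrac12x^\top(Q-D)x+\tfrac12\sum_{i\in U}D_{ii}x_i^2/z_i+c^\top x+\lambda^\top z.
$$

Since $x_i^t=z_i^tx_i^t$, the Cauchy–Schwarz inequality gives $\bar x_i^2/\bar z_i\le\sum_tp_t(x_i^t)^2$. The variance identity for the quadratic form $Q-D$ then gives the bound. All differences $x^t-x^{t'}$ are supported in $U$, which proves nonnegativity. ∎

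### 2.3 Search Trees

We use three classes of finite rooted trees, each containing the previous one.

1. In a **variable tree**, each internal node branches on one unfixed regime variable. The relaxation of a node is $P$ together with its fixings.
2. In a **regime tree**, each node carries a convex set $K\subseteq[0,1]^{2n}$, and the root carries the whole cube. Every binary vector in the set of an internal node belongs to the set of some child. The relaxation is $\{(x,z^+,z^-)\in P:(z^+,z^-)\in K\}$. This allows arbitrary split disjunctions.
3. In a **general tree**, each node has a convex relaxation contained in $P$, and the root has $P$. Every CORe point of an internal node belongs to some child. This also allows spatial branching. A node with one child models any number of cuts that retain its CORe points.

A tree is an *$h$-certificate* if $h\ge\mathrm{OPT}$ on the relaxation of every leaf. A completed branch-and-bound run with bounding function at most $h$ produces an $h$-certificate. This holds whether its leaves are closed by infeasibility, bound or integrality, and even if the optimum is supplied in advance.

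## 3 CORe on a Prescribed Sparsity Graph

### 3.1 The Upper Bound

Let $a_i$ be the gradient of the affine function $g_i$. An instance is *nondegenerate* if, for every $J\subseteq[n]$ and every choice of signs,

$$
g_i(x)=\pm\tau_i\ \ (i\in J)\ \text{ is solvable}
\quad\Longrightarrow\quad
(a_i)_{i\in J}\text{ is linearly independent.}
$$

For fixed $(Q,c)$, a dependent solvable system imposes a nontrivial affine equation on $\tau$. Thus almost every $\lambda$ gives a nondegenerate instance.

**Theorem 1 (Upper bound).** *Consider a nondegenerate instance with sparsity graph $G$. Every variable tree that does not branch at infeasible nodes has at most*

$$
1+4n\min\{s(G)^4,\ 82^{\nu(G)}s(G)\}
$$

*nodes.*

For the proof, fix a star partition $\mathcal S$ attaining $s(G)$, and a center in each part. Let $B$ be the set of leaves of parts of size at least five. For $b\in B$, let $t_b$ be the size of the part containing $b$.

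**Lemma 2.** *Every singleton of $\mathcal S$ is an isolated vertex. Every neighbor of $b\in B$ is the center of a part of size at least $t_b-1$.*

*Proof.* If a singleton is adjacent to a center, or to any vertex of a part of size two, it can join that part and increase the product. If it is adjacent to a leaf of a part of size $t\ge3$, pairing the two replaces the factor $t$ by $2(t-1)>t$. This proves the first claim.

Now let $v$ be a neighbor of $b\in B$, and put $t=t_b\ge5$. If $v$ is a leaf of the same part, splitting off $\{b,v\}$ replaces $t$ by $2(t-2)>t$. If $v$ is a leaf of another part of size $t'\ge3$, splitting off $\{b,v\}$ again increases the product, since

$$
2(t-1)(t'-1)-tt'=(t-2)(t'-2)-2>0.
$$

The claim is clear if $v$ is the center of the part of $b$. In the remaining case, $v$ can serve as the center of another part, of size $t'$. Moving $b$ to that part cannot increase the product, so $(t-1)(t'+1)\le tt'$. Hence $t'\ge t-1\ge4$, and $v$ is the chosen center of its part. ∎

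**Lemma 3.** *Let $\Lambda:=\sum_J2^{|J|}$, summed over all $J\subseteq[n]$ for which $(a_i)_{i\in J}$ is linearly independent. Then $\Lambda\le\min\{s(G)^4,82^{\nu(G)}s(G)\}$.*

*Proof.* First suppose that $J\subseteq B$ indexes independent vectors. A nonzero maximal minor gives an injection that sends each $b\in J$ to a neighbor. By Lemma 2, this assigns distinct parts to the vertices of $J$, and the part assigned to $b$ has size at least $t_b-1\ge4$. Therefore

$$
2^{|J|}=\prod_{b\in J}\frac{t_b-1}{2}\cdot\frac4{t_b-1}
\le\prod_{S\in\mathcal S:\,|S|\ge4}\frac{|S|}2\ \cdot\ \prod_{b\in J}\frac4{t_b-1}.
$$

Summing the last product over all $J\subseteq B$ gives $\prod_{b\in B}(1+4/(t_b-1))$. Each part of size at least five contributes at most $e^4$ to this product.

For general $J$, each nonisolated vertex outside $B$ contributes a further factor of at most $1+2=3$. Isolated vertices have $a_i=0$ and never occur. Thus $\Lambda$ is at most a product with one factor for each part:

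| Part size $t$ | $1$ | $2$ | $3$ | $4$ | $t\ge5$ |
|---|---|---|---|---|---|
| Factor | $1$ | $9$ | $27$ | $162$ | $\frac32e^4t$ |

Each factor is at most $\min\{t^4,82t\}$. At most $\nu(G)$ parts are not singletons, so both bounds follow. ∎

*Proof of Theorem 1.* Consider the hyperplanes $g_i=\pm\tau_i$ with $a_i\neq0$. By Zaslavsky's theorem [21], the number of regions of an affine arrangement is $\sum_{\mathcal B}(-1)^{|\mathcal B|-\operatorname{rank}\mathcal B}$, where $\mathcal B$ ranges over the subfamilies with nonempty intersection. Nondegeneracy makes the normals of each such subfamily independent. Hence there are at most $\Lambda$ regions.

By (2), the fixings imply the following inequalities:

$$
\begin{aligned}
z_i^+=1&\Rightarrow g_i\ge\tau_i, & z_i^+=0&\Rightarrow g_i\le\tau_i,\\
z_i^-=1&\Rightarrow g_i\le-\tau_i, & z_i^-=0&\Rightarrow g_i\ge-\tau_i.
\end{aligned}
$$

Take any point of a feasible node. The implied inequalities that are tight at this point have independent gradients, so a small move makes all of them strict. Thus some region satisfies all inequalities of the node strictly.

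Two nodes of the same depth have opposite fixings of some variable, so they cannot share such a region. Each of the depths $0,\dots,2n-1$ therefore has at most $\Lambda$ internal nodes. The tree has at most $1+4n\Lambda$ nodes, and Lemma 3 completes the proof. ∎

### 3.2 The Lower Bound

For a matrix, $\|\cdot\|_\infty$ denotes the largest absolute row sum.

**Theorem 2 (Lower bound).** *Let $S_1,\dots,S_p$ be the nonsingleton parts of a star partition of $G$, and put $m:=\prod_{a=1}^p\max\{3,|S_a|\}$. Let $0<\varepsilon\le1/4$ and $M_i\ge2$. There is an instance with $c=-\mathbf 1$, $\|Q-I\|_\infty\le\varepsilon$ and sparsity graph contained in $G$, such that the following holds for all data in a neighborhood of it.*

1. *Every general tree with $f\ge\mathrm{OPT}-1/20$ on all leaves has at least $m$ leaves.*
2. *Every general $\pi$-certificate has at least $m/2^p$ leaves.*
3. *Every regime $\max\{\pi,\ell\}$-certificate has at least $m/2^p$ leaves.*

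*For a partition attaining $s(G)$, we have $m\ge s(G)$ and $m/2^p\ge s(G)^{1/3}$.*

The neighborhood contains nondegenerate instances whose sparsity graph is exactly $G$. To obtain one, give the missing edges small nonzero weights and then perturb $\lambda$.

We first treat a single part.

**Lemma 4 (Tied optima on a star).** *Let $\varepsilon$ and $M_i$ be as in Theorem 2. For every $t\ge2$, there is an instance on the $t$-vertex star with $c=-\mathbf1$ and $\|Q-I\|_\infty\le\varepsilon$ that has $\max\{3,t\}$ strict optimal points with distinct supports. Their nonzero $x$-entries lie in $[4/5,4/3]$, and no three of their $x$-vectors are collinear.*

*Proof.* We take $Q_{ii}=1$ for all $i$.

*Case 1: $t=2$.* Set $Q_{12}=\varepsilon$ and $\lambda_1=\lambda_2=\frac{1-\varepsilon}{2(1+\varepsilon)}$. The minimizers on the three nonempty supports are

$$
(1,0),\qquad(0,1),\qquad\tfrac1{1+\varepsilon}(1,1).
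$$

They are not collinear, and each has value $-\varepsilon/(1+\varepsilon)<0$. They are strict because $1-\varepsilon<\tau_i<1/(1+\varepsilon)$.

*Case 2: $t=N+1\ge3$.* Label the center $0$ and the leaves $1,\dots,N$. Put $q=\varepsilon/N$ and $Q_{0i}=-q$. If the support consists of the center and $j$ leaves, the minimizer takes the values

$$
y_j=\frac{1+qj}{1-q^2j}\quad\text{at the center},\qquad
\xi_j=1+qy_j=\frac{1+q}{1-q^2j}\quad\text{at those leaves}.
$$

These lie in $[1,4/3]$, and $\xi_j$ is strictly increasing. The objective value without penalties is

$$
v_j=-\frac12-\frac{(1+q)^2j}{2(1-q^2j)},\qquad\text{so that}\qquad v_{j-1}-v_j=\tfrac12\xi_{j-1}\xi_j.
\tag{4}
$$

Choose $\lambda_0=1/8$ and $\lambda_i=\xi_{i-1}\xi_i/2$ for $i\ge1$. By (4), each support $\{0,1,\dots,j\}$ with $0\le j\le N$ has value $-3/8$. Any other support containing $0$ is worse, since the leaf penalties increase. A support not containing $0$ has nonnegative value, since $\lambda_i>1/2$ for $i\ge1$.

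These $N+1$ optima are strict. Indeed, $y_j>\tau_0=1/2$, and $\tau_i=\sqrt{\xi_{i-1}\xi_i}$ is smaller than $\xi_j$ for $i\le j$ and larger for $i>j$. Their supports are strictly nested, so their $x$-vectors are linearly independent. ∎

*Proof of Theorem 2.* We proceed in five steps.

**Step 1: The instance.** Place the instance of Lemma 4 on each $S_a$. Give each singleton $Q_{ii}=1$, $c_i=-1$ and $\lambda_i=1/8$, so that its optimum $x_i=1$ is strict. Set all entries of $Q$ between different parts to zero.

Taking products gives a set $X$ of $m$ strict optimal points. The minimizer on any support has norm $\|x\|_\infty\le1/(1-\varepsilon)<2$. The bounds $M_i$ are therefore valid for this instance and for nearby ones.

**Step 2: Pairs and triples.** The $x$-vectors of two points of $X$ differ by at least $4/5$ in some coordinate, and $Q\succeq\frac34I$. By Lemma 1 with $D=0$, their midpoint satisfies

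$$
f\le\mathrm{OPT}-\tfrac18\cdot\tfrac34\cdot\tfrac{16}{25}<\mathrm{OPT}-\tfrac1{20}.
\tag{5}
$$

Call three points of $X$ *separated* if their restrictions to some part $S$ are pairwise distinct. We claim that their barycenter satisfies

$$
\pi(\bar x,\bar z)<\mathrm{OPT}.
\tag{6}
$$

Let $D$ attain $\pi(\bar x,\bar z)$, and let $U$ be the support of $\bar z$. The matrix $(Q-D)_{UU}$ is positive semidefinite and block diagonal. Let $R$ be its block on $S\cap U$. If (6) fails, Lemma 1 places the restrictions to $S\cap U$ of all three differences in $\ker R$. By Lemma 4, this gives $\dim\ker R\ge2$.

However, $S\cap U$ contains the center $0$ of $S$, and $R_{0i}\ne0$ for each leaf $i\in S\cap U$. Positive semidefiniteness forces $R_{ii}>0$. Row $i$ of $Rd=0$ then gives $d_i=-R_{0i}d_0/R_{ii}$. Thus $\dim\ker R\le1$, which proves (6).

**Step 3: The linearized objective.** The barycenter of a separated triple is strict and has $\ell(\bar x,\bar z)=\mathrm{OPT}$. Put

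$$
O=\{i:\bar z_i=1\},\qquad F=\{i:0<\bar z_i<1\}\ne\emptyset.
$$

With $z=\bar z$, the equalities implied by (3) are

$$
x_i=0\ \ (i\notin O\cup F),\qquad x_O=-Q_{OO}^{-1}(c_O+Q_{OF}x_F).
\tag{7}
$$

Increase one coordinate of $\bar x_F$ by $\delta>0$, and update $x_O$ by (7). The $1$-norm of the change in $x_O$ is at most $\delta\varepsilon/(1-\varepsilon)<\delta$. Hence $\mathbf1^\top x$ increases and $\ell$ decreases. For small $\delta$, strictness is preserved, and so is (6) by upper semicontinuity. We obtain a strict point $(\hat x,\bar z)$ with

$$
\max\{\pi,\ell\}(\hat x,\bar z)<\mathrm{OPT}.
\tag{8}
$$

**Step 4: Perturbation.** For nearby data, replace each point of $X$ by the minimizer on the same support. For each point from Step 3, keep $\hat x_F$ and $\bar z$, and recompute $\hat x_O$ by (7). These finitely many points vary continuously and remain strict. In particular, $X$ still consists of CORe points.

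The value $\mathrm{OPT}$ is continuous in the data, being a minimum over finitely many supports. Since $\pi$ is upper semicontinuous, the strict inequalities $f<\mathrm{OPT}-1/20$, (6) and (8) persist on a common neighborhood.

**Step 5: Counting leaves.** Every point of $X$ lies in some leaf. In statement 1, convexity and (5) show that a leaf contains at most one of them.

In statement 2, (6) shows that no leaf contains a separated triple. The same holds in statement 3: the set $K$ of such a leaf would contain $(0,\bar z)$, so its relaxation would contain the point in (8). A subset of $X$ without a separated triple has at most two restrictions to each $S_a$, and hence at most $2^p$ elements. This gives $m/2^p$ leaves.

Finally, $\max\{3,t\}/2\ge t^{1/3}$ for every integer $t\ge2$. ∎

**Remark 1 (Stronger optimality conditions).** On the unperturbed instance, all points of $X$ are globally optimal. There, statements 1 and 2 hold even for trees that need only retain the global optima. No necessary optimality condition, including block and swap conditions of any order, can avoid these bounds.

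### 3.3 Consequences for Graph Classes

Let $T(G)$ be the number of nodes in a smallest variable $f$-certificate, maximized over nondegenerate instances with sparsity graph $G$ and valid constants $M_i$. Branching until each leaf is infeasible or fully fixed always gives a certificate. Theorems 1 and 2 therefore yield

$$
s(G)\ \le\ T(G)\ \le\ 1+4n\min\{s(G)^4,\ 82^{\nu(G)}s(G)\}.
$$

Thus $T$ is polynomially bounded on a graph class if and only if $s$ is. The enhancements in Theorem 2 do not change which classes these are.

**Corollary 1 (Dichotomy).** *Let $\mathcal G$ be a graph class closed under vertex deletion.*

1. *If $\nu(G)\le\nu_0$ on $\mathcal G$ for a constant $\nu_0$, then $T(G)=O(n^{\nu_0+1})$ on $\mathcal G$.*
2. *Otherwise, for every even $n$, some $n$-vertex graph in $\mathcal G$ has $T(G)\ge3^{n/2}$. On this graph, the certificates in statements 2 and 3 of Theorem 2 need $(3/2)^{n/2}$ leaves in the worst case.*

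*Proof.* The first claim follows from $s(G)\le n^{\nu(G)}$. For the second, take a graph in $\mathcal G$ with a matching of size $n/2$, and delete all vertices outside that matching. Apply Theorem 2 to the partition into matching edges. ∎

A graph has bounded matching number exactly when it has a bounded vertex cover. Among hereditary classes, control by a bounded set of variables, as in [1], is therefore the only source of polynomial worst-case bounds.

Paths and rectangular grids have matchings of size $\lfloor n/2\rfloor$, so Theorem 2 gives $3^{\lfloor n/2\rfloor}=\Omega(1.732^n)$ leaves for them.

### 3.4 Role of Nondegeneracy

The regimes are closed sets, so a point on many threshold hyperplanes is compatible with many regime patterns. This has real consequences for the tree.

**Proposition 1 (Degenerate stars).** *For every even $N\ge2$, there is an instance on the star with $N$ leaves such that, for $M_i\ge2$, every general $f$-certificate has at least $\binom N{N/2}$ leaves.*

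*Proof.* Take Case 2 of Lemma 4 with $\varepsilon=1/4$. Put $j=N/2$, and change every leaf penalty to $\xi_j^2/2$. For each support consisting of the center and $j$ leaves, the minimizer has $|g_i|=\xi_j=\tau_i$ at every leaf. All $\binom Nj$ of these minimizers are therefore CORe points.

Let $\phi_i$ be the minimum value on a support consisting of the center and $i$ leaves. Supports without the center have nonnegative value, so $\mathrm{OPT}=\min_i\phi_i$. By (4) and $\xi_0=(1-q^2N)\xi_N$,

$$
|\phi_i-\phi_{i-1}|\le\tfrac12(\xi_N^2-\xi_0^2)\le\xi_N^2q^2N\le\frac1{9N}.
$$

Hence $\phi_j\le\mathrm{OPT}+1/18$. Any two of the CORe points above differ by at least $1$ in two coordinates of $x$. By Lemma 1, their midpoint has value at most $\mathrm{OPT}+\frac1{18}-\frac3{16}<\mathrm{OPT}$. They must lie in distinct leaves. ∎

The same argument applies when the center has no indicator. Thus the bounds in [1, Propositions 2 and 4] require a nondegeneracy assumption or a tie-breaking convention.

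## 4 Exponential Trees with a Single Feasible Point

The hard instances of Section 3 have many CORe points. We now show that the tree can be exponential even when coordinate optimality alone identifies the solution.

**Theorem 3 (A single CORe point).** *For every $k\ge1$, there is an instance with $n=4k+2$, condition number below $3$, and a sparsity graph that becomes a union of paths when two vertices $u,v$ are deleted. For all $M_i\ge2$, its optimum is its only CORe point, and the following hold.*

1. *Every regime $\max\{\pi,\ell\}$-certificate has at least $(3/2)^k/(k+1)$ leaves.*
2. *The same bound holds for variable $\pi$-certificates under the following strengthening. Each node is intersected with the convex hull of all points that have binary regime variables, agree with its fixings, and satisfy (2) for every $i\notin\{u,v\}$.*

Statement 2 shows that exact convexification of the constraints at all but two coordinates does not remove the difficulty.

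*Proof.* We proceed in five steps.

**Step 1: The instance.** Take $k$ paths, with coordinates $x_{a,1},\dots,x_{a,4}$ for $a\in[k]$, and two further coordinates $x_u,x_v$, called *hubs*. Define

$$
W(x)=\sum_{a=1}^k\sum_{i=1}^4x_{a,i},\qquad L(x)=\sum_{a=1}^kx_{a,1}.
$$

The maximal independent sets of a four-vertex path have incidence vectors

$$
\alpha=(1,0,1,0),\qquad\beta=(1,0,0,1),\qquad\gamma=(0,1,0,1).
$$

A *configuration* is a point with $x=z$, both hubs zero, and one of these three states on each path. Every configuration has $W=2k$ and $L\in\{0,\dots,k\}$. Choose $j$ so that the set $H$ of configurations with $L=j$ has at least $3^k/(k+1)$ elements.

Put $w=1/(600k)$, $c=-\mathbf1$ and $Q_{ii}=1$. Give each path edge the weight $1/5$. Choose the hub entries so that

$$
g_u=-1+w(W+L),\qquad g_v=-1+w(2W-L).
$$

Thus each entry between a hub and a path vertex is $w$ or $2w$. All remaining entries of $Q$ are zero. Set $\lambda_i=\tau_i^2/2$, where the threshold of each path coordinate is $\tau=1-w/2$, and

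$$
\tau_u=1-w\big(2k+j+\tfrac1{20}\big),\qquad \tau_v=1-w\big(4k-j-\tfrac12\big).
$$

All thresholds lie in $(0.99,1)$. Also $\|Q-I\|_\infty<1/2$, which gives the bound on the condition number.

Suppose that both hubs are inactive and the path coordinates lie in $[0,2]$. Then $g_u,g_v<0$, and the hub constraints become

$$
W+L\ge2k+j+\tfrac1{20},\qquad 2W-L\ge4k-j-\tfrac12 .
\tag{9}
$$

When $W=2k$, these say that $j+\frac1{20}\le L\le j+\frac12$. No configuration satisfies them.

**Step 2: Uniqueness.** Let $x$ be a coordinate-wise minimum. Stationarity on its support gives $\|x\|_\infty<2$, and therefore $-g_i>0$ for all $i$. Hence $x\ge0$, and active coordinates satisfy $x_i=-g_i\ge\tau_i$.

Suppose that both hubs are inactive. A path vertex with an active neighbor has $-g_i\le1-\tau/5<\tau$, so it is inactive. A path vertex with no active neighbor has $-g_i=1>\tau$, so it equals $1$. Thus the point is a configuration, contradicting (9).

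Some hub is therefore active, and its value exceeds $1/2$. Every path coordinate then has $-g_i<1-w/2=\tau$ and is inactive. It follows that $g_u=g_v=-1$, so $x_u=x_v=1$. This is the only possible coordinate-wise minimum, and so it is the optimum. Its value satisfies

$$
\mathrm{OPT}=\tfrac12(\tau_u^2-1)+\tfrac12(\tau_v^2-1)\ge(\tau_u-1)+(\tau_v-1)\ge-6kw=-\tfrac1{100}.
\tag{10}
$$

**Step 3: Averages of configurations.** Each configuration satisfies (3) at all path coordinates and has $f=\ell=k(\tau^2-1)<0$. Consider a convex combination $(\bar x,\bar z)$ of configurations. Suppose that three of its terms, with weights $p_1,p_2,p_3>0$, have states $\alpha,\beta,\gamma$ on path $a$. We claim that

$$
\pi(\bar x,\bar z)\le-\tfrac15\,p_2\sqrt{p_1p_3}.
\tag{11}
$$

The hubs lie outside the support $U$ of $\bar z$. For admissible $D$, the matrix $(Q-D)_{UU}$ is therefore block diagonal. Let $R\succeq0$ be its block on path $a$. The differences $d=\alpha-\beta=e_3-e_4$ and $d'=\beta-\gamma=e_1-e_2$ satisfy $d^\top Rd'=-1/5$, regardless of $D$. By Lemma 1 and the arithmetic–geometric mean and Cauchy–Schwarz inequalities,

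$$
f_D(\bar x,\bar z)\le-\tfrac12\big(p_1p_2\,d^\top Rd+p_2p_3\,d'^\top Rd'\big)\le-p_2\sqrt{p_1p_3}\,|d^\top Rd'|.
$$

This proves (11).

The regime vector of every element of $H$ satisfies the branching constraints of some leaf. It suffices to show that no leaf receives three elements with distinct states on one path. Each leaf then receives at most $2^k$ elements, which gives the stated bound. Suppose, to the contrary, that a leaf receives three elements with states $\alpha,\beta,\gamma$ on path $a$.

**Step 4: Regime trees.** Let $(\bar x,\bar z)$ be their barycenter. On path $a$, both $\bar x$ and $\bar z$ equal $(\frac23,\frac13,\frac13,\frac23)$. Obtain $\hat x$ from $\bar x$ by adding $\delta=1/20$ to coordinate $(a,1)$.

The bounds on this coordinate in (3) still hold, since $M_{a,1}\ge2$. Among the path coordinates, only two entries of $r$ change. They move from $-4/15$ and $-7/15$ to $-4/15+\delta$ and $-7/15+\delta/5$, so both decrease in absolute value. Finally, $W=2k+\delta$ and $L=j+\delta$ satisfy (9). Hence $(\hat x,\bar z)$ belongs to the relaxation of the leaf.

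For admissible $D$, its diagonal entry $\eta$ at $(a,1)$ lies in $[0,1]$, and

$$
f_D(\hat x,\bar z)-f_D(\bar x,\bar z)
=\delta\Big(-\frac4{15}+\frac\eta3\Big)+\frac{\delta^2}2\Big(1+\frac\eta2\Big)
\le\frac\delta{15}+\frac{3\delta^2}4<\frac1{150}.
$$

By (11), $\pi(\hat x,\bar z)<-\frac1{45}+\frac1{150}<-\frac1{100}$. Also $\ell(\hat x,\bar z)<-\delta/2<-\frac1{100}$. By (10), the tree is not a certificate.

**Step 5: Strengthened variable trees.** Each coordinate takes both binary values among $\alpha,\beta,\gamma$. Hence the leaf fixes no variable $z^-_{a,i}$. Form a fourth configuration from the third by changing its state on path $a$ from $\gamma$ to $\alpha$. It agrees with the fixings and has $L=j+1$.

Give the four configurations the weights $\frac13,\frac13,\frac7{30},\frac1{10}$. Their average has $W=2k$ and $L=j+\frac1{10}$, so it satisfies (9) and lies in $P$. It also lies in the convex hull of statement 2. By (11), it has

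$$
\pi\le-\tfrac1{15}\sqrt{7/90}<-\tfrac1{100}\le\mathrm{OPT},
$$

which is again a contradiction. ∎

## 5 Conclusion

For nondegenerate, strictly convex quadratic programs with indicators, the star partitions of the sparsity graph determine the worst-case tree size of CORe up to a polynomial. General branching, cuts that retain the coordinate-wise minima, and optimal perspective strengthening can improve this worst case only polynomially. For an individual instance, the number of feasible points does not control the tree size: it can be one while the tree is exponential.

Two questions remain open. The first is the best exponent in Theorem 1. The second is which graph parameter replaces $s(G)$ when several coordinates of the objective are convexified jointly. Pairwise convexification is already exact on a disjoint union of edges, so the answer must differ from the one given here.
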